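# Learning Smooth Exponentially δISS Plants with Uniformly Certified Long Short-Term Memory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a converse to the weight condition that certifies Incremental Input-to-State Stability (δISS) of Long Short-Term Memory (LSTM) networks. Consider a real-analytic, exponentially δISS plant with compact state and input sets, whose output forgets past inputs at rate $\lambda$. Prescribe a certified rate $\rho\in(1/2,1)$. If $\rho>\lambda$, single-layer LSTMs satisfying the condition reproduce the plant to every accuracy $\varepsilon$, for all inputs, with a certified gain independent of $\varepsilon$ and with $\exp(O((\ln\ln(1/\varepsilon))^2))$ neurons. If $\rho<\lambda$, the gain must diverge, and its exact growth exponent is found. Bounded gain is also obtained for plants with sufficiently many derivatives when $\rho$ exceeds the decay rate of the state, while it fails for a $C^1$ plant. In the bounded-gain cases, near-global minimizers of constrained training are consistent uniformly over all inputs, given sufficiently rich data and a large enough gain bound. If the static map has a Lipschitz inverse, the asymptotic tracking error of Model Predictive Control (MPC) on the true plant then vanishes for reachable set-points.

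## I. Introduction

An established route to data-based control is to identify a recurrent network and use it as the prediction model of an MPC. For LSTMs, Terzi, Bonassi, Farina and Scattolini [1] associated with the weights a $2\times2$ matrix $A_\delta$ whose Schur stability implies δISS. The condition can be imposed in training, and the same matrix supplies the terminal cost of the controller. Later work covers deep LSTMs [2], robust constrained MPC [3], and sharper conditions for other architectures [4].

These results start from a certified network, and leave open whether a stable plant has a useful certified model. The survey [5] notes that imposing the condition is reasonable only if the plant has an analogous property, and Miller and Hardt [6] studied the cost of such constraints empirically. Density of certified models would not settle the matter. The control guarantees involve the decay rate and the gain delivered by the certificate, and these could deteriorate as the model improves.

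Existing approximation theorems do not bound these two quantities together. Universality for fading-memory systems goes back to [7] and holds for networks with the echo state property [8]. In continuous time it holds with any prescribed contraction rate [9], through a linear reservoir followed by a shallow read-out. Incrementally stable systems are simulated for all time in [10], without a weight condition on the simulator. The bounds of [11] assume that the target already has an integral representation of finite norm. In the opposite direction, [12] shows that stable approximation with bounded weights forces exponentially decaying memory.

In this paper we determine what the condition of [1] costs, for exponentially δISS plants with compact state and input sets and for certified rates in $(1/2,1)$.

- For analytic plants, the threshold is the memory rate of the plant itself. Every slower rate can be certified with bounded gain and few neurons. Every faster rate has a polynomial price, whose exponent is computed (Theorem 1).
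- For plants with finitely but sufficiently many derivatives, the gain is bounded at every rate slower than that of the state (Theorem 2).
- Bounded gain makes the model class precompact without limiting its width. Under the assumptions of Section III, this yields consistent training and a tracking guarantee on the true plant (Theorem 3 and Corollary 1).

Fading memory alone does not give bounded gain, and neither does a linear reservoir with a shallow tanh read-out (Propositions 1 and 2).

The difficulty is that an LSTM applies one layer per sample. If every nonlinear step inflates the weight bound by a fixed factor, the certified rate is lost. In our construction, old information passes through almost lossless delays and meets a nonlinear operation only once per block of samples. Duplicating neurons then converts a bound on weighted paths into a bound on spectral norms. The ingredients draw on Fourier representations of shallow networks [13], state-affine realizations [14], tensor trains [15], path norms [16], and diagonal scaling of recurrent weights [17].

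Section II states the converse theorems, Section III treats training and control, and Section IV gives examples. Section V concludes. All proofs are in the Appendix.

**Notation and basic definitions.** $\|\cdot\|$ is the Euclidean norm or its induced norm. $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix, or the supremum norm of a function. Inputs belong to $\mathcal U=[-1,1]^{n_u}$. A *history* is a sequence $v\in\mathcal U^{\mathbb N}$, where $v_i=u(t-i)$ for $i\ge1$. The letter $c$ denotes positive constants that may change between occurrences. They may depend on the plant and on fixed rates, but never on an accuracy or on the depth of a network.

## II. LSTM networks

### A. State space form and certified gain

With $\sigma$ the logistic function and $\chi=(x,\xi)\in\mathbb R^{2n_x}$, the model is

$$
\begin{aligned}
x^+&=\sigma(W_fu+U_f\xi+b_f)\circ x+\sigma(W_iu+U_i\xi+b_i)\circ\tanh(W_cu+U_c\xi+b_c),\\
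\xi^+&=\sigma(W_ou+U_o\xi+b_o)\circ\tanh(x^+),\qquad \hat y=C\xi+b_y .
\end{aligned}\tag{1}
$$

Following [1], put $\bar\sigma^j=\sigma(\|[W_j\ U_j\ b_j]\|_\infty)$ for $j=f,i,o$, and

$$
\bar\sigma^c=\tanh\|[W_c\ U_c\ b_c]\|_\infty,\qquad \bar x=\frac{\bar\sigma^i\bar\sigma^c}{1-\bar\sigma^f},\qquad \bar\sigma^x=\tanh\bar x .
$$

Let $\alpha=\frac14\bar x\|U_f\|+\bar\sigma^i\|U_c\|+\frac14\bar\sigma^c\|U_i\|$, and let $\beta$ be the same expression with $W$ in place of $U$. Define

$$
A_\delta=\begin{bmatrix}\bar\sigma^f&\alpha\\ \bar\sigma^o\bar\sigma^f&\alpha\bar\sigma^o+\frac14\bar\sigma^x\|U_o\|\end{bmatrix},\qquad
B_\delta=\begin{bmatrix}\beta\\ \beta\bar\sigma^o+\frac14\bar\sigma^x\|W_o\|\end{bmatrix}.
$$

The box $\mathcal X=[-\bar x,\bar x]^{n_x}\times[-1,1]^{n_x}$ is invariant. The proof of [1, Theorem 2] shows that two trajectories in $\mathcal X$ satisfy, entrywise,

$$
\Delta^+\le A_\delta\Delta+B_\delta\|u-u'\|,\qquad \Delta=(\|x-x'\|,\|\xi-\xi'\|)^T. \tag{2}
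$$

**Definition 1.** The *certified gain at rate* $\rho\in(1/2,1)$ is

$$
\Gamma_\rho=\Big(1+\|C\|\big(\|B_\delta\|+\operatorname{diam}\mathcal X\big)\Big)\,\sup_{k\ge0}\rho^{-k}\|A_\delta^k\| .
$$

This quantity depends only on the weights. If it is finite, the spectral radius of $A_\delta$ is at most $\rho$, so the δISS condition of [1] holds. No rate below $1/2$ can be certified, since $\bar\sigma^f\ge1/2$. Iterating (2) gives

$$
\|\hat y(k)-\hat y'(k)\|\le\Gamma_\rho\Big(\rho^k+\sum_{i=1}^k\rho^{i-1}\|u(k-i)-u'(k-i)\|\Big). \tag{3}
$$

In particular, each history $v$ determines a steady-state output $\hat H(v)$.

### B. The plant and its memory

The plant is $s^+=F(s,u)$, $y=h(s)$, with $s\in\mathcal S\subset\mathbb R^{n_s}$. We write $F_u=F(\cdot,u)$.

**Assumption 1.** $\mathcal S$ is nonempty, compact and equal to the closure of its interior, and $F(\mathcal S\times\mathcal U)\subset\mathcal S$. The maps $F$ and $h$ are $C^1$ near $\mathcal S\times\mathcal U$ and $\mathcal S$. There are $\mu\ge1$ and $\lambda_s\in(0,1)$ such that trajectories in $\mathcal S$ with a common input satisfy

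$$
\|s(k)-s'(k)\|\le\mu\lambda_s^k\|s(0)-s'(0)\| .
$$

As $F$ is Lipschitz, this amounts to exponential δISS. One-step contraction is not required. The steady-state output is $H(v)=\lim_k h\circ F_{v_1}\circ\dots\circ F_{v_k}(s)$, for any $s\in\mathcal S$.

**Definition 2.** The *memory rate* of the plant is $\lambda=\limsup_k \operatorname{osc}_k^{1/k}$, where

$$
\operatorname{osc}_k=\sup\{\|H(v)-H(v')\|:\ v_i=v_i'\text{ for } i\le k\}.
$$

The rate $\lambda$ depends only on the input-output behavior. It is at most $\lambda_s$ and can be smaller.

### C. Converse theorems

Let $\Gamma^*_\rho(\varepsilon)$ be the infimum of $\Gamma_\rho$ over all LSTMs, of any width, with $\|\hat H-H\|_\infty\le\varepsilon$.

**Theorem 1.** Let Assumption 1 hold with $F$ and $h$ real analytic, and let $\rho\in(1/2,1)$.

(i) If $\rho>\lambda$, there are constants $\Gamma$ and $c$ such that, for every $\varepsilon\in(0,1)$, some LSTM satisfies

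$$
\|\hat H-H\|_\infty\le\varepsilon,\qquad \Gamma_\rho\le\Gamma,\qquad n_x\le\exp\!\big(c\,(\ln\ln(10/\varepsilon))^2\big). \tag{4}
$$

(ii) If $\rho\le\lambda$, then

$$
\limsup_{\varepsilon\to0}\frac{\ln\Gamma^*_\rho(\varepsilon)}{\ln(1/\varepsilon)}=\frac{\ln\rho}{\ln\lambda}-1 .
$$

For each $\kappa$ larger than this exponent, (4) can be achieved with $\Gamma$ replaced by $c\,\varepsilon^{-\kappa}$, where $c$ depends on $\kappa$.

**Theorem 2.** There is an integer $r_0$, depending only on $n_s$ and $n_u$, with the following property. If Assumption 1 holds with $F,h\in C^{r_0}$ and $\max(\lambda_s,1/2)<\rho<1$, then $\sup_{\varepsilon>0}\Gamma^*_\rho(\varepsilon)<\infty$.

**Remark 1.** The constructed models use recurrence only in the output gate. The upper bounds therefore apply equally to tanh networks whose recurrent matrix has spectral norm at most $\rho$. The constants are not claimed to be small, and boundedness at $\rho=\lambda$ is not decided.

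## III. Control design

### A. Constrained training

**Assumption 2.** The data are one trajectory $\{u(t),y_m(t)\}_{0\le t<T}$, with $y_m=y+e$. The input is stationary and ergodic, and each block $(u(1),\dots,u(k))$ has support $\mathcal U^k$. The noise $e$ is i.i.d. and independent of $u$, with zero mean and finite variance.

Let $\mathcal M(\rho,\Gamma)$ contain all LSTMs, of every width, with $\Gamma_\rho\le\Gamma$ and $\|b_y\|\le\Gamma$. The loss is $\frac1T\sum_{t<T}\|y_m(t)-\hat y(t)\|^2$, with the model simulated from $\chi(0)=0$. Let $\hat H_T$ be the map of any model in $\mathcal M(\rho,\Gamma)$ whose loss is within $o(1)$ of the infimum.

**Theorem 3.** Let Assumption 2 and the hypotheses of Theorem 1(i) or Theorem 2 hold. For every sufficiently large fixed $\Gamma$,

$$
\|\hat H_T-H\|_\infty\to0\quad\text{almost surely.}
$$

Conversely, under Assumption 1, if $\rho<\lambda$ then $\|\hat H-H\|_\infty$ is bounded away from zero on $\mathcal M(\rho,\Gamma)$ for every $\Gamma$.

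The convergence covers all inputs, including those later generated in closed loop.

### B. Model Predictive Control of the true plant

Suppose that the measured output is now $y_m=y+d$, with $d$ an unknown constant. Denote the static maps by $g(u)=H(u,u,\dots)$ and $\hat g(u)=\hat H(u,u,\dots)$.

The controller runs (1) from a state in $\mathcal X$ with the applied input, which is the observer of [1] with zero gains. It computes $w(t)=y_m(t)-\hat y(t)$ and a target

$$
\bar u(t)\in\arg\min_{u\in\mathcal U}\|\hat g(u)+w(t)-y^\circ\|,
$$

where $y^\circ$ is the set-point. Let $\bar\chi$ be the model equilibrium for $\bar u$. As in [1], the controller applies the first element of a sequence in $\mathcal U^N$ minimizing

$$
J=\sum_{i=0}^{N-1}\big(\|\chi_i-\bar\chi\|_Q^2+\|u_i-\bar u\|_R^2\big)+\|\Delta_N\|_P^2 ,
$$

where $\chi_i$ are the predicted states and $\Delta_N$ compares $\chi_N$ with $\bar\chi$ as in (2). We take $N\ge1$, $R\succ0$, $Q=\|C\|^2I$ and $P=2\|C\|^2\sum_{k\ge0}(A_\delta^k)^TA_\delta^k$.

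**Corollary 1.** Let Assumption 1 hold. Suppose that $\|u-u'\|\le L_g\|g(u)-g(u')\|$ on $\mathcal U$ and that $y^\circ-d\in g(\mathcal U)$. Every model with $\Gamma_\rho\le\Gamma$ gives

$$
\limsup_{t\to\infty}\|y_m(t)-y^\circ\|\le c_0\|\hat H-H\|_\infty ,
$$

where $c_0$ depends only on $\rho,\Gamma,R,N,L_g$. For the consistent models of Theorem 3, this bound tends to zero almost surely as $T\to\infty$.

The closed-loop argument is standard. The converse theorems are what allow $c_0$ to stay fixed while the mismatch vanishes.

## IV. Illustrative examples

### A. A stable network that fails the test

Take one neuron with $W_c=C=1$, $U_c=-5$ and all other parameters zero. The spectral radius of $A_\delta$ is $7/4$. After one step, however, the network coincides with the plant

$$
s^+=\tfrac12s+\tfrac12\tanh\big(u-\tfrac52\tanh s\big),\qquad y=\tfrac12\tanh s,\qquad s\in[-1,1].
$$

Its state derivative lies in $[-3/4,1/2]$ and equals $-3/4$ at the origin, so $\lambda=3/4$. By Theorem 1, wider networks certified at any $\rho\in(3/4,1)$ reproduce it to every accuracy with bounded gain. At $\rho=0.6$ the gain diverges with exponent about $0.78$.

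### B. Limits of the result and of simpler models

Some regularity beyond Assumption 1 is necessary, even for a plant with a memory of one sample.

**Proposition 1.** For the $C^1$ plant $s^+=u^3\sin(1/u)$, $y=s$, with $s^+=0$ at $u=0$, one has $\Gamma^*_\rho(\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $\rho\in(1/2,1)$.

For a scalar output, $\Gamma_\rho$ dominates $\sum_j|C_j|$. Theorem 1(i) thus also bounds the $\ell_1$ norm of the read-out. Linear filters followed by one hidden layer cannot achieve this.

**Proposition 2.** For every $\lambda_s\in(0,1)$ there are a scalar polynomial plant satisfying Assumption 1 and a number $\kappa>0$ with the following property. For all small $\varepsilon$, any model $a_0+\sum_{j=1}^n a_j\tanh(l_j(v)+b_j)$, with $l_j$ linear and uniform error at most $\varepsilon$, has $\sum_{j\ge1}|a_j|\ge\varepsilon^{-\kappa}$.

## V. Conclusion

The δISS condition of [1] rejects many stable networks. Nevertheless, for analytic plants satisfying Assumption 1, imposing it loses neither accuracy nor decay rate, down to its built-in limit of $1/2$, and the certified gain stays bounded. This supports its use as a training constraint. Explicit constants, finite-sample bounds, and the exact threshold for non-analytic plants are not addressed here.

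## VI. Appendix

We use the following standard facts, with $\mathcal Q=[-1,1]^q$, $D\ge1$, and constants depending on $q$ and $r$.

**Property 1** (Bernstein, Jackson; see [18]).

(a) If $f$ is holomorphic and bounded by $1$ within distance $1/D$ of $\mathcal Q$, its Chebyshev series truncated at degree $n$ in each variable has error at most $cD^qe^{-n/(cD)}$ on $\mathcal Q$.

(b) A polynomial of degree at most $D$ in each variable, bounded by $1$ on $\mathcal Q$, is bounded by $c$ within complex distance $D^{-2}$ of $\mathcal Q$.

(c) A function $f\in C^r(\mathcal Q)$ is within $cn^{-r}\|f\|_{C^r}$ of a polynomial of degree $n$ in each variable.

**Property 2** (Auerbach). A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Property 3.** An $n$-dimensional space of bounded functions has $n$ interpolation nodes whose Lagrange basis is bounded by $2$. Indeed, choose nodes whose interpolation determinant attains half its supremum in modulus, and use Cramer's rule. The interpolation error is then at most $1+2n$ times the best uniform error.

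**Property 4** (Schur test). If $p$ has positive entries, $|U|p\le\rho p$ and $|U|^Tp\le\rho p$, then $\|U\|\le\rho$.

### A. Shallow networks of bounded cost

For $\varphi(x)=a_0+\sum_{i=1}^na_i\tanh(w_i^Tx+b_i)$, define its *cost* as $\sum_{i\ge1}|a_i|(1+\|w_i\|_1)$ and its *size* as $\max(n,\max_i\|w_i\|_1)$.

**Lemma 1.** Fix $q$. For every $\delta\in(0,1/3)$, the following real functions admit shallow approximations with uniform error at most $\delta$.

(a) Functions on $\mathcal Q$ as in Property 1(a) or 1(b), with cost at most $cD^c$ and size at most $c(D\ln(1/\delta))^c$.

(b) Functions $f\in C^{r_1}(\mathcal Q)$, for some $r_1=r_1(q)$, with cost at most $c\|f\|_{C^{r_1}}$.

(c) For any fixed $\eta>0$, the identity on $[-2,2]$, with $\sum|a_i||w_i|\le1+\eta$, cost at most $c$ and size at most $c(\ln(1/\delta))^c$.

*Proof.* (a) By Property 1(b), it suffices to treat the holomorphic case. Multiply $f$ by a Gevrey cutoff that equals $1$ on $\mathcal Q$, is supported within distance $1/(2D)$ of $\mathcal Q$, and has derivatives of order $n$ bounded by $(cD)^n(n!)^2$. By Cauchy's estimates, the product $\tilde f$ and the functions $x_i\tilde f$ obey bounds of the same form. Integrating by parts and optimizing $n$, the Fourier transform $\mathcal F\tilde f$ and its gradient are at most $ce^{-\sqrt{|\omega|/D}/c}$ at frequencies of modulus $|\omega|$.

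Fourier inversion in polar coordinates gives

$$
\tilde f(x)=\int_{S^{q-1}}g_\theta(\theta^Tx)\,d\theta,\qquad \mathcal Fg_\theta(\omega)=c_q|\omega|^{q-1}\mathcal F\tilde f(\omega\theta).
$$

The functions $\psi_j(\omega)=(1-\big||\omega|-j+1\big|)_+$, $j\ge1$, form a partition of unity, and $\psi_j$ is supported in $j-2\le|\omega|\le j$. The transform $\Phi(\omega)=\pi\omega/\sinh(\pi\omega/2)$ of $\tanh'$ is smooth and positive. Define real functions $m_{\theta,j}$ by

$$
\mathcal Fm_{\theta,j}(\omega)=i\omega\,\mathcal Fg_\theta(\omega)\,\psi_j(\omega)/\Phi(\omega/j).
$$

The inequality $\|m\|_{L^1}\le c(\|\mathcal Fm\|_{L^2}+\|(\mathcal Fm)'\|_{L^2})$ yields $\|m_{\theta,j}\|_{L^1}\le cj^qe^{-\sqrt{j/D}/c}$. Moreover, $g_\theta'=\sum_j\big(j\tanh'(j\,\cdot)\big)*m_{\theta,j}$. Integration gives, on $\mathcal Q$,

$$
f(x)=a_0+\int\tanh(w^Tx+b)\,d\nu(w,b).
$$

Here $\nu$ is carried by the sets $\|w\|=j$, with variation at most $cj^qe^{-\sqrt{j/D}/c}$ on each. Hence $\int(1+\|w\|_1)\,d|\nu|\le\Lambda:=cD^{q+2}$, and we may take $\Lambda\ge1$.

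Discard all $j>\Omega$, where $\Omega=c(D\ln(1/\delta))^c$ is large enough that the error is at most $\delta/3$. Each remaining ridge function is holomorphic and bounded by $1$ within distance $1/(2\Omega)$ of $\mathcal Q$. By Property 1(a), it is within $\delta/(3\Lambda)$ of its Chebyshev truncation in a common polynomial space of dimension $n\le c(D\ln(1/\delta))^c$.

Up to a factor at most $\Lambda$, the remaining integral is an average of functions $\pm\tanh(w^Tx+b)/(1+\|w\|_1)$. By Carathéodory's theorem, the average of their truncations is a convex combination of $n+1$ of those truncations. The same combination of the ridge functions has cost at most $\Lambda$ and total error at most $\delta$.

(b) By Property 1(c), $f$ is a sum of polynomials of degrees $2^j$ and norms at most $c2^{-jr_1}\|f\|_{C^{r_1}}$. Apply (a) to the terms of a long partial sum, with $r_1$ larger than the exponent in the cost bound.

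(c) For $\tau\le1/4$, write $x=\tanh(\tau x)/\tau+\tau^2f_\tau(x)$. The functions $f_\tau$ are uniformly bounded on the complex disc $|x|\le4$. Applying (a) to $f_\tau$, after rescaling, gives $\sum|a_i||w_i|\le1+c\tau^2$. Take $\tau$ small. ∎

By rescaling, (a) and (b) hold on any fixed box.

### B. From weighted paths to the LSTM condition

Consider a network $z^+=\tanh(Uz+Wu+b)$, $\hat y=Vz+b_0$, whose graph is acyclic. Define recursively

$$
d_i=1+\sum_l|W_{il}|,\qquad p_i=d_i+\rho^{-1}\sum_l|U_{il}|p_l .
$$

The *load* of an affine combination $a_0+\sum a_iz_i$ is $\sum_{i\ge1}|a_i|p_i$. Let $\Pi$ be the sum of the loads of the outputs.

**Lemma 2.** Some LSTM has the same steady-state map as this network, with $\Gamma_\rho\le c(1+\Pi)$ and $n_x\le2\|p\|^2$. Here $c$ depends only on $\rho$.

*Proof.* Put $o_i=\sum_l|V_{li}|$ and $\Lambda=\|p\|^2/(1+\Pi)$. Going backwards through the graph, define

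$$
m_i=1+\Big\lfloor\Big(\Lambda o_i+\rho^{-1}\sum_lm_lp_l|U_{li}|\Big)\Big/p_i\Big\rfloor .
$$

Then

$$
\Lambda o_i\le m_ip_i-\rho^{-1}\sum_lm_lp_l|U_{li}|\le\Lambda o_i+p_i. \tag{5}
$$

Multiplying by $p_i$ and summing gives $\sum_im_ip_id_i\le\Lambda\Pi+\|p\|^2\le2\|p\|^2$.

Replace neuron $i$ by $m_i$ copies and divide its outgoing weights by $m_i$. The steady-state map is unchanged. Call the new matrices $\tilde U,\tilde W,\tilde V$, and assign the number $p_i$ to each copy of neuron $i$. The row inequalities of Property 4 follow from the definition of $p$, and the column inequalities follow from (5). Thus $\|\tilde U\|\le\rho$. Since $1\le d_i\le p_i$ and $m_i\ge\Lambda o_i/p_i$,

$$
n_x=\sum m_i\le2\|p\|^2,\qquad \|\tilde W\|^2\le\sum m_id_i^2\le2\|p\|^2,\qquad \|\tilde V\|^2\le\sum\frac{o_i^2}{m_i}\le\frac{(1+\Pi)^2}{\|p\|^2}.
$$

In (1), set $b_c=\mathbf 1$ and set all other parameters with indices $f,i,c$ to zero. In steady state $x=\bar x\mathbf 1$, with $\bar x=\tanh1$. Let $\varsigma=\tanh\bar x$, and choose

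$$
W_o=2\tilde W,\quad U_o=4\tilde U/\varsigma,\quad b_o=2\tilde b-2\tilde U\mathbf 1,\quad C=2\tilde V/\varsigma,\quad b_y=b_0-\tilde V\mathbf 1 .
$$

Because $2\sigma(2t)-1=\tanh t$, the variable $z=2\xi/\varsigma-\mathbf 1$ follows the duplicated network. Here $\alpha=\beta=0$, so

$$
A_\delta=\begin{bmatrix}1/2&0\\ \bar\sigma^o/2&\|\tilde U\|\end{bmatrix},\qquad \|A_\delta^k\|\le\frac{2\rho}{2\rho-1}\rho^k,\qquad \|B_\delta\|=\frac\varsigma2\|\tilde W\| .
$$

Together with $\operatorname{diam}\mathcal X\le2\sqrt{2n_x}$, these bounds prove the claim. ∎

We describe networks by *schemes*. A scheme reads inputs $u_1,\dots,u_k$, oldest first. At step $j$ it updates some scalar *registers* as functions of their previous values and of $u_j$.

Replacing the updates by shallow networks gives one layer per step. Registers are affine combinations of the neurons of a layer, and constant registers have load zero. When all layers run simultaneously on the current input, the last layer evaluates the scheme on the $k$ latest inputs.

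If the register arguments of a shallow network $\varphi$ have loads at most $b$, then $\rho>1/2$ gives

$$
p_i\le2(1+\|w_i\|_1)\max(1,b),\qquad \operatorname{load}(\varphi)\le2\operatorname{cost}(\varphi)\max(1,b). \tag{6}
$$

For the delay of Lemma 1(c), the definition gives the sharper bound

$$
\operatorname{load}(\varphi)\le(1+\eta)b/\rho+c. \tag{7}
$$

### C. Bounded factorizations of the plant

Let $s_0$ be the equilibrium for the zero input, and put $H_k=h\circ F_{u_k}\circ\dots\circ F_{u_1}(s_0)$. This is $H$ with all older inputs set to zero, so $\|H-H_k\|_\infty\le\operatorname{osc}_k$. Outputs can be treated in parallel, so the constructions take $n_y=1$.

By Assumption 1, the state Jacobian of every $j$-step map has norm at most $\mu\lambda_s^j$ in the interior of $\mathcal S$. By continuity, this holds on all of $\mathcal S$.

A function on $\mathcal U^k$ has *rank* at most $n$ if, for each $j$, the functions obtained by fixing $u_1,\dots,u_j$ span a space of dimension at most $n$.

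**Lemma 3.** Under the hypotheses of Theorem 1, there are polynomials $P_k$, of degree at most $k^2$ in each variable and rank at most $ck^{2n_s}$, with $\|P_k-H_k\|_\infty\le ce^{-k^2/c}$.

*Proof.* Call any composition of $h$ with finitely many maps $F_u$, $u\in\mathcal U$, a *future*. Choose $j$ with $\mu\lambda_s^j\le1/4$. By compactness there is $r>0$ such that, on complex balls of radius $r$ centered in $\mathcal S$, futures of length at most $j$ are holomorphic and uniformly bounded, and the $j$-step maps have Jacobian norm at most $1/2$.

These maps send each such ball into another one. Hence all futures $f$ are holomorphic and uniformly bounded on the balls. The maps $u\mapsto f(F(s,u))$, $s\in\mathcal S$, are therefore holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal U$.

Partition $\mathcal S$ into finitely many sets of diameter at most $r/2$. The piecewise polynomials of total degree at most $k^2$ form a space of dimension at most $ck^{2n_s}$. By Taylor expansion, it approximates every future within $c2^{-k^2}$. Let $s^a,l_a$ be the nodes and basis given by Property 3. Let $u^b,L_b$ be those for polynomials on $\mathcal U$ of degree at most $k^2$ in each variable. Define

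$$
M(u)_{a'a}=\sum_bL_b(u)\,l_{a'}(F(s^a,u^b)).
$$

Its entries are bounded by $ck^c$. Write $[f]$ for the row vector $(f(s^a))_a$. Interpolating first in the state and then in the input, Properties 3 and 1(a) show that all entries of $[f]M(u)-[f\circ F_u]$ are at most $ce^{-k^2/c}$ in modulus.

Set $P_k=[h]M(u_k)\cdots M(u_1)\,l(s_0)$, where $l=(l_a)_a$. It has the stated degree and rank. Telescoping over the $k$ factors bounds its error by $(2k)^{ck}e^{-k^2/c}$, which has the required form after changing $c$. ∎

**Lemma 4.** Let $f$ be a polynomial on $\mathcal U^k$ with $\|f\|_\infty=1$, rank at most $n$, and degree at most $D$ in each variable. Then $f=M_k(u_k)\cdots M_1(u_1)$, for matrices with at most $n$ rows and columns whose entries obey the same degree bound. Moreover, all entries of all consecutive products $M_j(u_j)\cdots M_i(u_i)$ lie in $[-1,1]$.

*Proof.* Let $E_j$ be the span of the functions $f(u_1,\dots,u_j,\cdot)$, with the supremum norm. Fixing the next input at $u$ defines a linear map $E_{j-1}\to E_j$, of norm at most one and polynomial in $u$. Let $M_j(u)$ be its matrix in Auerbach bases, taking $f$ in $E_0$ and $1$ in $E_k=\mathbb R$. Consecutive products represent maps of norm at most one, so their entries are bounded by one. ∎

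### D. Proofs of the main results

**Proof of Theorem 1.** *Decomposition.* Fix $\lambda_1\in(\lambda,1)$, $\rho_1\in(0,\rho)$, and $\eta>0$ such that $a=\rho_1(1+\eta)/\rho<1$. Regard $P_k$ as a function of the $k$ latest inputs, and put $P_0=0$. Lemma 3 gives $\|H-P_k\|_\infty\le c\lambda_1^k$. Rank is subadditive, so Lemma 4 gives

$$
P_k-P_{k-1}=\gamma_kM_k(u_k)\cdots M_1(u_1),\qquad 0\le\gamma_k\le c\lambda_1^k .
$$

The matrices depend on $k$ and have dimensions at most $ck^{2n_s}$. Zero terms are omitted.

*The scheme for one term.* Use a vector register $z$ and a matrix register $Z$, both initially equal to $1$. Fix a block length $\ell$. Step $j$ is *closing* if $\ell$ divides $j$ or $j=k$, and *ordinary* otherwise:

$$
\begin{aligned}
\text{ordinary:}&\quad z^+=\rho_1z,&&Z^+=M_j(u_j)Z,\\
\text{closing:}&\quad z^+=\rho_1M_j(u_j)Zz,&&Z^+=I .
\end{aligned}
$$

After step $j$ we have $Zz=\rho_1^jM_j\cdots M_1$, and all register entries lie in $[-1,1]$ by Lemma 4. At the end, $\gamma_k\rho_1^{-k}z=P_k-P_{k-1}$.

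Implement the ordinary update of $z$ by Lemma 1(c). Every other nonconstant update is a sum of polynomially many terms. Each term is an entry of $M_j(u_j)$ times one or two registers. Implement these terms by Lemma 1(a) on $[-2,2]^2\times\mathcal U$. Use the same accuracy $\delta$ throughout.

*Loads.* By (6), there is $G=(2k)^c\ge2$, independent of $\delta$, such that the latter updates turn argument loads $b$ into loads at most $G\max(1,b)$. Choose the least $\ell$ with $Ga^{\ell-1}\le1/2$, so that $\ell\le c\ln(2k)$.

Since $Z$ is reset in every block, its loads are at most $G^{\ell-1}$. Let $b$ be the largest load of $z$ at the start of a full block. By (7), it is at most $a^{\ell-1}b+c$ before the closing step. After that step it is at most

$$
G\max(G^{\ell-1},\,a^{\ell-1}b+c)\le b/2+cG^\ell .
$$

Thus $b\le2cG^\ell$ at the start of every block, and a shorter last block costs at most one further factor $cG$. All register loads are therefore at most

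$$
B_k=\exp(c\ln^2(2k)),
$$

independently of $\delta$.

*Accuracy and width.* Choose $K=\ln(1/\varepsilon)/\ln(1/\lambda_1)+O(1)$, $K\ge1$, with $\|H-P_K\|_\infty\le\varepsilon/2$. Run the schemes for $k\le K$ in parallel and add their outputs $\gamma_k\rho_1^{-k}z$.

While the register error $e_j$ is at most one, all arguments stay in $[-2,2]$ and $e_{j+1}\le(2K)^c(e_j+\delta)$. Hence $e_j\le\delta(2K)^{cj}$. Taking $\delta=e^{-cK^2}$, with $c$ large, keeps these errors below one and the total output error below $\varepsilon/2$.

By Lemma 1, the network has at most $(2K)^c$ neurons, and (6) gives $p_i\le(2K)^cB_K$. Lemma 2 now yields an LSTM with error at most $\varepsilon$ and

$$
n_x\le\exp(c\ln^2(2K)),\qquad \Gamma_\rho\le c+c\sum_{k=1}^K(\lambda_1/\rho_1)^kB_k. \tag{8}
$$

If $\rho>\lambda$, choose $\lambda_1<\rho_1$. The series converges, which proves (i).

If $\rho\le\lambda$, (8) gives $\Gamma_\rho\le\varepsilon^{-(\ln\rho_1/\ln\lambda_1-1)-o(1)}$. Taking $\lambda_1$ and $\rho_1$ close to $\lambda$ and $\rho$ proves the upper bounds in (ii).

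*Lower bound.* By (3), every model with error at most $\varepsilon$ satisfies

$$
\operatorname{osc}_k\le2\varepsilon+\Gamma_\rho\rho^k\quad\text{for all }k. \tag{9}
$$

If $\rho<\lambda_0<\lambda$, then $\operatorname{osc}_k\ge\lambda_0^k$ infinitely often. For these $k$, (9) gives $\Gamma^*_\rho(\lambda_0^k/4)\ge\frac12(\lambda_0/\rho)^k$. Letting $\lambda_0\uparrow\lambda$ gives the exponent. If $\rho=\lambda$, the bound $\Gamma_\rho\ge1$ suffices. ∎

**Proof of Theorem 2.** Extend $F$ and $h$ to compactly supported $C^{r_0}$ maps, unchanged near $\mathcal S\times\mathcal U$ and $\mathcal S$. We give a scheme for $H_k$ whose output load is bounded independently of $k$ and $\delta$.

Fix $\eta$ with $a=\lambda_s(1+\eta)/\rho<1$. Let $\ell$ be a block length and let $L$ be a multiple of $\ell$ with $\tau=\mu\lambda_s^L\operatorname{diam}\mathcal S\le1$. Constants $c_\ell$ may depend on $\ell$, and constants $c_L$ on both $\ell$ and $L$.

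Two vector registers $s',s''$ start at $s_0$ and follow the plant equation. After every $L$ steps, replace $(s',s'')$ by $(s'',s_0)$. Let $s$ be the true state started at $s_0$. Either $s'=s$, or the two have shared at least $L$ inputs. Hence $e=(s-s')/\tau$ always satisfies $\|e\|\le1$. Between replacements,

$$
e^+=Ae+\tau\Psi(s',e,u),\qquad A=\partial_sF(s',u),
$$

where $\Psi=\int_0^1(1-t)\,\partial_s^2F(s'+t\tau e,u)[e,e]\,dt$. On bounded sets, $\Psi$ is bounded in $C^{r_0-2}$ uniformly in $\tau\le1$.

Represent $e$ as $Zz+\tau\zeta$, starting from $z=\zeta=0$ and $Z=I$. An ordinary step is

$$
z^+=z,\qquad Z^+=AZ,\qquad \zeta^+=A\zeta+\Psi(s',Zz+\tau\zeta,u).
$$

Every $\ell$-th step is instead

$$
z^+=AZz+\tau\big(A\zeta+\Psi(s',Zz+\tau\zeta,u)\big),\qquad Z^+=I,\qquad\zeta^+=0 .
$$

At a replacement, also add $(s'-s'')/\tau$ to $z$, using the values just before the replacement. This linear operation needs no extra layer.

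The exact registers satisfy $\|z\|\le1$, $\|Z\|\le\mu$ and $\|\zeta\|\le c_\ell$. Implement $z^+=z$ by Lemma 1(c). Implement the other updates by Lemma 1(b), on boxes with unit margin, at cost at most $c_\ell$. Each has at most $q=n_s^2+3n_s+n_u$ arguments, so $r_0=r_1(q)+2$ suffices.

The closing term $AZz$ is treated separately. At that step $\|Z\|\le\mu\lambda_s^{\ell-1}$, so we write it as $\mu\lambda_s^{\ell-1}A\hat Zz$ with $\|\hat Z\|\le1$. The function $A\hat Zz$ is approximated on a fixed box, at a cost independent of $\ell$ and $L$.

The registers $s',s'',Z$ depend on at most $2L$ layers, so their loads are at most $c_L$. If $b$ is the largest load of $z$ at the start of a block, (6) and (7) bound the loads of $\zeta$ and of $A\zeta+\Psi$ within the block by $c_\ell b+c_L$. At the start of the next block,

$$
b^+\le(ca^{\ell-1}+\tau c_\ell)\,b+c_L .
$$

Choose first $\ell$ and then $L$ so that the coefficient is at most $1/2$. All loads are then bounded independently of $k$ and $\delta$.

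At step $k$, compute $h(F(s'+\tau Zz+\tau^2\zeta,u_k))$ instead, again at bounded cost. For fixed $k$, the network converges uniformly to $H_k$ as $\delta\to0$. Since $H_k\to H$, Lemma 2 completes the proof. ∎

**Proof of Theorem 3.** The maps of models in $\mathcal M(\rho,\Gamma)$ are bounded by $2\Gamma$. By (3), they are equicontinuous on the compact product space $\mathcal U^{\mathbb N}$, so their uniform closure $\mathcal K$ is compact. The approximants of Theorems 1(i) and 2 with $\varepsilon\le1$ satisfy $\|b_y\|\le\|H\|_\infty+1+\Gamma_\rho$. Thus $H\in\mathcal K$ for all large $\Gamma$.

Extend the input to negative times by stationarity. The effect of the initial states decays exponentially, uniformly over the class. The pair $(u,e)$ is ergodic, so for each fixed $f\in\mathcal K$ the steady-state loss converges almost surely to

$$
\mathbb E\|H(v)-f(v)\|^2+\mathbb E\|e\|^2 .
$$

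The empirical second moments of $e$ are almost surely bounded. Finite nets of $\mathcal K$ therefore make the convergence uniform in $f$.

Every limit point $f$ of $\hat H_T$ consequently has $\mathbb E\|H(v)-f(v)\|^2=0$. The law of $v$ has full support and both maps are continuous, so $f=H$. Compactness gives convergence.

If $\rho<\lambda$, choose $k$ with $\operatorname{osc}_k>\Gamma\rho^k$ and apply (9). ∎

**Proof of Corollary 1.** Put $\varepsilon=\|\hat H-H\|_\infty$, and choose $u^*$ with $g(u^*)=y^\circ-d$. Whatever the input, $\|w(t)-d\|\le\varepsilon+o(1)$. Comparing $\bar u$ with $u^*$ gives

$$
\|\hat g(\bar u)+w-y^\circ\|\le2\varepsilon+o(1),\qquad \|\bar u-u^*\|\le4L_g\varepsilon+o(1). \tag{10}
$$

Let $V(\chi,\bar u)$ be the square root of the optimal cost, and let $E=\|C\|\,\|\chi-\bar\chi\|$. The matrix $P$ has nonnegative entries. Under the input $\bar u$, (2) therefore gives $\|\Delta^+\|_P^2\le\|\Delta\|_P^2-2E^2$.

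Using the constant sequence $\bar u$, and then the shifted optimal sequence with $\bar u$ appended, we obtain

$$
E^2\le V^2\le c_1E^2,\qquad V(\chi^+,\bar u)^2\le(1-1/c_1)V(\chi,\bar u)^2,\qquad c_1=\frac{2\Gamma^2}{1-\rho^2}.
$$

Also by (2), $\|C\|\,\|\bar\chi-\bar\chi'\|\le\Gamma\|\bar u-\bar u'\|/(1-\rho)$. For a fixed input sequence, $\sqrt J$ is thus Lipschitz in $\bar u$, with a constant $c_2$ depending only on $\rho,\Gamma,R,N$. The same holds for its minimum $V$. Hence

$$
V(t+1)\le(1-1/c_1)^{1/2}V(t)+c_2\|\bar u(t+1)-\bar u(t)\| .
$$

By (10), $\limsup V$ is at most a constant of the stated kind times $\varepsilon$. Finally, $\|y_m-y^\circ\|\le V+2\varepsilon+o(1)$. ∎

**Proof of Proposition 1.** Fix all inputs except the latest one, $u$. Each entry $\xi_j^+(u)$ belongs to one finite-parameter family definable in the real exponential field. This field is o-minimal [19], so the derivative of $\xi_j^+$ has at most $n_0$ intervals of monotonicity, for an absolute constant $n_0$.

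Differentiating (1) shows that the vector with entries $\sup_u|d\xi_j^+/du|$ has norm at most $\|B_\delta\|$. The total variation of $d\hat y/du$ is therefore at most $2n_0\|C\|\|B_\delta\|\le2n_0\Gamma_\rho$.

This bound on the distributional second derivative passes to uniform limits. The derivative of $u^3\sin(1/u)$ is continuous and has infinite variation. Hence $\Gamma_\rho^*$ is unbounded, and it is monotone in $\varepsilon$. ∎

**Proof of Proposition 2.** There is a smooth odd function $\nu$, supported in $(-1,1)$, with $|\mathcal F\nu|\le1$ and $\|\nu\|_{L^1}\ge3/\lambda_s$. To obtain it, multiply a fixed odd bump by $\cos(Au^2)$, with $A$ large, and normalize. Before normalization, the transform is $O(A^{-1/2})$ by van der Corput's lemma, while the $L^1$ norm stays bounded away from zero.

Choose an odd polynomial $f$ with $|f|\le1$ on $[-1,1]$ and $\int f\nu\ge2/\lambda_s$. The plant

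$$
s^+=\lambda_sf(u)(s+1),\qquad y=s,\qquad |s|\le\lambda_s/(1-\lambda_s),
$$

satisfies Assumption 1, and $H(v)=\sum_{i\ge1}\lambda_s^if(v_1)\cdots f(v_i)$.

Let $T_k$ be the functional that sets $v_i=0$ for $i>k$ and integrates against $\nu(v_1)\cdots\nu(v_k)$. Since $\int\nu=0$ and $f(0)=0$, we have $T_kH=(\lambda_s\int f\nu)^k\ge2^k$.

The identity $\tanh t=\int_0^\infty\sin(\omega t)/\sinh(\pi\omega/2)\,d\omega$ gives, for all $w$ and $b$,

$$
|T_k\tanh(w^Tv+b)|\le\frac2\pi\int_0^\infty\frac{|\mathcal F\nu(\omega w_1)|}{\omega}\,d\omega\le c .
$$

The last integral is zero if $w_1=0$, and otherwise it is finite and independent of $w_1$. Therefore $2^k\le c\sum_{j\ge1}|a_j|+\varepsilon\|\nu\|_{L^1}^k$. Taking $k=\lfloor\ln(1/\varepsilon)/\ln\|\nu\|_{L^1}\rfloor$ proves the claim for any $\kappa\in(0,\ln2/\ln\|\nu\|_{L^1})$. ∎

## References

[1] E. Terzi, F. Bonassi, M. Farina, R. Scattolini. Learning model predictive control with long short-term memory networks. arXiv:1910.04024.

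[2] F. Bonassi, A. La Bella, G. Panzani, M. Farina, R. Scattolini. Deep long-short term memory networks: stability properties and experimental validation. arXiv:2304.02975.

[3] I. Schimperna, L. Magni. Robust offset-free constrained model predictive control with long short-term memory networks. arXiv:2303.17304.

[4] A. Gokhale, A. V. Proskurnikov, Y. Kawano, F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

[5] F. Bonassi, M. Farina, J. Xie, R. Scattolini. On recurrent neural networks for learning-based control: recent results and ideas for future developments. arXiv:2111.13557.

[6] J. Miller, M. Hardt. Stable recurrent models. arXiv:1805.10369.

[7] S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32, 1985.

[8] L. Gonon, J.-P. Ortega. Fading memory echo state networks are universal. *Neural Networks*, 138, 2021.

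[9] A. Álvarez-López, J.-P. Ortega, F. Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242.

[10] J. Hanson, M. Raginsky. Universal simulation of stable dynamical systems by recurrent neural nets. *Learning for Dynamics and Control*, 2020.

[11] L. Gonon, L. Grigoryeva, J.-P. Ortega. Infinite-dimensional reservoir computing. arXiv:2304.00490.

[12] S. Wang, Z. Li, Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. arXiv:2305.19190.

[13] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.

[14] E. D. Sontag. Realization theory of discrete-time nonlinear systems: Part I, the bounded case. *IEEE Trans. Circuits Syst.*, 26, 1979.

[15] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

[16] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *Conference on Learning Theory*, 2015.

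[17] M. Buehner, P. Young. A tighter bound for the echo state property. *IEEE Trans. Neural Netw.*, 17, 2006.

[18] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[19] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.
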